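# Technical Note: The Limits of Robust Logit Assortments for Revenue Percentiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rusmevichientong and Topaloglu (2009) show that the assortment with the best worst-case revenue under the multinomial logit model is easy to find. They test it on the first percentile of revenue when the proportions of the customer classes have a Dirichlet distribution. We determine how well such a percentile can be optimized, for a fixed percentile level and a fixed Dirichlet concentration. With $G$ equally likely classes, the mean can be approximated within a factor of $1+\ln G$, but we show that the percentile is NP-hard to approximate within $\exp(G^{1-\epsilon})$. A robust assortment for a trimmed uncertainty set achieves $\exp(O(G))$. When the optimal revenues of the classes differ by at most a fixed factor $\kappa$, we find the exact approximation threshold, assuming P $\neq$ NP, and the trimmed robust assortment attains it. This threshold grows like $\kappa^{1/e}$, with an explicit leading constant. For fixed $\kappa$, it tends to $(1+\sqrt{4\kappa-3})/2$ as the concentration vanishes, although the limiting problem is easy to solve exactly.

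## 1. Introduction and Problem Formulation

A firm that serves several classes of customers may know what each class likes without knowing how large each class is. A cautious firm will then look for an assortment whose revenue is high with, say, 99% probability. This percentile criterion is a compromise between the worst case and the mean. We show that it can be much harder to approximate than either.

Both extremes have been studied closely under the multinomial logit model. Rusmevichientong and Topaloglu (2009, 2012) prove that the worst-case revenue is maximized by a revenue-ordered assortment, which offers all products above a revenue cutoff. Bertsimas and Mišić (2017), Sturt (2021) and Wang et al. (2024) develop other worst-case formulations. Maximizing the mean over a mixture of logit models is NP-hard (Bront et al. 2009, Rusmevichientong et al. 2014) and hard to approximate (Désir et al. 2022). Still, Berbeglia and Joret (2020) show that revenue-ordered assortments lose a factor that is only logarithmic in the ratio of the largest to the smallest revenue. Aouad et al. (2018) give a similar guarantee, with a nearly matching hardness result for ranking-based models. Percentiles under Dirichlet priors appear in the work of Delage and Mannor (2010) on Markov decision processes.

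Our question comes from the experiments of Rusmevichientong and Topaloglu (2009). They draw the class proportions from a Dirichlet distribution and compare the robust assortment with the one that maximizes the mean. Averaged within each of their problem classes, the first percentile of the robust assortment is 3% to 22% higher. Neither assortment is designed for this criterion, so we ask how much better an efficient method can do. We know of no earlier approximation threshold for this problem.

There are $n$ products with revenues $w_1\ge\dots\ge w_n>0$. A customer with positive preference weights $\boldsymbol v$ who is offered $S$ generates the expected revenue
$$f(S,\boldsymbol v)=\frac{\sum_{i\in S}w_iv_i}{1+\sum_{i\in S}v_i}.$$
There are $G$ classes with weights $\boldsymbol v^1,\dots,\boldsymbol v^G$, not necessarily distinct. Their proportions $\boldsymbol\Theta$ are Dirichlet with parameters $\alpha\bar\theta^1,\dots,\alpha\bar\theta^G$, where $\bar{\boldsymbol\theta}>0$ is the mean and $\alpha>0$ is the *concentration*. Write $Q_p[X]=\inf\{y:\mathbb P(X\le y)\ge p\}$. For $p\in(0,1)$, we study
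$$\text{(Percentile Logit)}\qquad q^*=\max_{S\subseteq\{1,\dots,n\}}q(S),\qquad q(S)=Q_p\Big[\sum_{g=1}^G\Theta^g f(S,\boldsymbol v^g)\Big].$$
An assortment *achieves the factor* $C$ if $q(S)\ge q^*/C$. In statements about running time, $\alpha$ and $p$ are fixed rationals and the other data are rationals written in binary.

The experiments above use $p=0.01$ and $\bar\theta^g=1/G$. Their coefficient of variation $\rho$ satisfies $\rho^2=(G-1)/(\alpha+1)$, so $\alpha$ stays between $0.02$ and $4$ throughout their Table 1.

Let $z_g=\max_S f(S,\boldsymbol v^g)$, and number the classes so that $z_1\ge\dots\ge z_G$. We call $z_1/z_G$ the *spread*. By the theorem of Rusmevichientong and Topaloglu (2009), the robust assortment for the uncertainty set $\{\boldsymbol v^1,\dots,\boldsymbol v^g\}$ is
$$R_g=\{i:w_i\ge z_g\}.$$
Let $h_g=\bar\theta^1+\dots+\bar\theta^g$. Let $b(h)$ be the $p$-quantile of the beta distribution with parameters $\alpha h$ and $\alpha(1-h)$, with $b(0)=0$ and $b(1)=1$. The *trimmed robust assortment* $R^\dagger$ is the set $R_g$ for which $z_g\,b(h_g)$ is largest.

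Our first result concerns equally likely classes.

**Theorem 1.1** (Equally Likely Classes). *Fix $\alpha$ and $p$, suppose that $\bar\theta^g=1/G$ for all $g$, and let $C_G=Q_p\big[\sum_g\Theta^g/b(g/G)\big]$.*

*(a) The assortment $R^\dagger$ achieves the factor $C_G$. No smaller factor holds on all such instances, even for the best revenue-ordered assortment.*

*(b) As $G\to\infty$, we have $C_G=(1+o(1))\,p^{-5G/(18\alpha)}$.*

*(c) For every $\epsilon\in(0,1)$, no polynomial-time algorithm achieves the factor $\exp(G^{1-\epsilon})$ unless P $=$ NP.*

For comparison, the mean revenue of $R_g$ is at least $z_gh_g$. Hence, with equally likely classes, the best of these sets approximates the mean within $1+\frac12+\dots+\frac1G\le 1+\ln G$. With arbitrary proportions and spread at most $\kappa$, the same standard argument gives $1+\ln\kappa$.

The hard instances in Theorem 1.1 have exponentially large spread. When the spread is bounded, we can identify the best possible factor exactly. Let $D(h)=\gamma(\alpha h)/\gamma(\alpha)$ for $h\in[0,1]$, where $\gamma$ is a standard gamma process. This is the Dirichlet process of Ferguson (1973). Its increments over a partition of $[0,1]$ are Dirichlet, with parameters equal to $\alpha$ times the interval lengths. For $\kappa>1$, define
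$$\zeta(h)=\min\Big\{\kappa,\frac1{b(h)}\Big\},\qquad Y=\int_0^1\zeta\,dD,\qquad C(\alpha,p,\kappa)=Q_p[Y].$$

**Theorem 1.2** (Exact Threshold). *Fix $\alpha$, $p$ and $\kappa>1$, and consider instances with spread at most $\kappa$ and arbitrary $n$, $G$ and $\bar{\boldsymbol\theta}$. The assortment $R^\dagger$ achieves the factor $C(\alpha,p,\kappa)$, and every larger constant factor is achievable in polynomial time. Unless P $=$ NP, no smaller constant factor is achievable in polynomial time.*

The untrimmed robust assortment $R_G$ achieves the factor $\kappa$, and Section 5 shows that it guarantees nothing better. Thus, trimming improves the guarantee from $\kappa$ to $C(\alpha,p,\kappa)$, and no efficient method can improve it further. The next theorem gives the size of this threshold. Let $\psi$ be the digamma function and put $c=\psi(\alpha)-\psi(1)$.

**Theorem 1.3** (Size of the Threshold). *Fix $p\in(0,1)$.*

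*(a) For fixed $\alpha$ and $\kappa\to\infty$, we have $C(\alpha,p,\kappa)=(1+o(1))\,(e^{-c}\kappa)^{1/e}$.*

*(b) For fixed $\kappa$ and $\alpha\to0$, we have $C(\alpha,p,\kappa)\to(1+\sqrt{4\kappa-3})/2$.*

*(c) For fixed $\kappa$ and $\alpha\to\infty$, we have $C(\alpha,p,\kappa)\to1+\ln\kappa$.*

*(d) For all $\alpha$ and $\kappa$, we have $C(\alpha,p,\kappa)\le2\sqrt\kappa-1$.*

None of these expressions depends on $p$. By part (a), any fixed amount of Dirichlet uncertainty turns the logarithmic loss for the mean into a power law with exponent $1/e$.

Part (b) reveals a discontinuity. In the limit $\alpha=0$, all customers belong to one random class. If $z$ is the $p$-quantile of the optimal revenue of that class, then no assortment has a percentile above $z$, and Lemma 2.1 below shows that $\{i:w_i\ge z\}$ attains $z$. The limiting problem is therefore solved exactly by a robust assortment. Yet the threshold tends to a number larger than $\sqrt\kappa$, because the hardest instances change with $\alpha$.

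## 2. Proof of Theorem 1.1

We need three lemmas. Throughout, $\lambda=\ln(1/p)/\alpha$. The quantile $Q_p$ is monotone, and it commutes with positive scaling and with adding constants. The function $b(h)=Q_p[D(h)]$ is continuous and strictly increasing on $[0,1]$. We may take $\Theta^g=D(h_g)-D(h_{g-1})$, where $h_0=0$.

The first lemma converts the worst-case guarantee of Rusmevichientong and Topaloglu (2009) into a percentile guarantee. Its upper bound lets each class have its own assortment, a benchmark that El Housni and Topaloglu (2023) study for the mean.

**Lemma 2.1** (Robust Certificates). *If $z_k\ge z_g$, then $f(R_g,\boldsymbol v^k)\ge z_g$. Moreover,*
$$q(R_g)\ge z_g\,b(h_g)\qquad\text{and}\qquad q^*\le Q_p\Big[\sum_g z_g\Theta^g\Big].$$

*Proof.* We have $f(S,\boldsymbol v)\ge z$ if and only if $\sum_{i\in S}(w_i-z)v_i\ge z$. The last sum is maximized by $\{i:w_i\ge z\}$, which proves the first claim. It follows that the revenue of $R_g$ is at least $z_gD(h_g)$. The bound on $q^*$ follows from $f(S,\boldsymbol v^g)\le z_g$. □

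The second lemma shows that, for a small group of valuable classes, the lower tail is governed by the logarithms of their revenues. Cifarelli and Regazzini (1990) give exact formulas for the laws of Dirichlet averages, but an elementary estimate suffices here.

**Lemma 2.2** (Lower Tail). *Let $0<h\le1/2$, $y>0$ and $K\ge2$. If $x:[0,h]\to[Ky,\infty)$ is nonincreasing, then*
$$-\ln\mathbb P\Big(\int_0^h x\,dD\le y\Big)=\alpha\int_0^h\Big(\ln\frac{x(u)}y-c\Big)du+O\Big(h^2+\frac hK\Big),$$
*where the implied constant depends only on $\alpha$.*

*Proof.* Suppose first that $x$ takes values $x_j$ on finitely many intervals of lengths $a_j/\alpha$. Put $A=\sum_ja_j=\alpha h$. The corresponding increments of $D$ have density
$$\frac{\Gamma(\alpha)}{\Gamma(\alpha-A)\prod_j\Gamma(a_j)}\prod_j\theta_j^{a_j-1}\Big(1-\sum_j\theta_j\Big)^{\alpha-A-1}.$$
Substituting $u_j=x_j\theta_j/y$ shows that the probability in the lemma equals
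$$\frac{\Gamma(\alpha)}{\Gamma(\alpha-A)\Gamma(1+A)}\;\prod_j\Big(\frac y{x_j}\Big)^{a_j}\;\mathbb E\big[(1-\xi)^{\alpha-A-1}\big].$$
Here $\xi=\sum_j yU_j/x_j$, and the $U_j$, together with $1-\sum_jU_j$, are Dirichlet with parameters $(a_j)$ and $1$.

Since $A\le\alpha/2$, Taylor's theorem shows that the logarithm of the first factor is $Ac+O(A^2)$. Also, $0\le\xi\le1/2$ and $\mathbb E\xi\le A/K$. On $[0,1/2]$, the function $(1-\xi)^{\alpha-A-1}$ is Lipschitz and bounded away from zero, with constants depending only on $\alpha$. Thus, the logarithm of the expectation is $O(A/K)$.

This proves the lemma for step functions, with a constant that does not depend on the number of steps. The general case follows by approximating $x$ from above and below with step functions. □

Fix $\alpha$ and $p$, and let $h\to0$. Applying the lemma with $x\equiv1$, $y=b(h)$ and $K=1/b(h)$ gives $\ln(1/b(h))=\lambda/h+c+O(h+b(h))$. In particular, $b(h)$ is exponentially small in $1/h$, so
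$$\ln\frac1{b(h)}=\frac\lambda h+c+O(h).\tag{1}$$

This also tells us how to compute the trimmed assortment. The function $\ln(1/b(h))-\lambda/h$ extends continuously to $[0,1]$, so a finite table approximates it to any fixed accuracy. For fixed $\epsilon>0$, we can therefore maximize $z_gb(h_g)$ within a factor $1+\epsilon$ in polynomial time.

The third lemma lets logit customers imitate customers who prefer cheap products to expensive ones. Such customers also underlie the examples of Aouad et al. (2018) and Berbeglia and Joret (2020). Divide the products into layers $1,2,\dots$, and let a class *consider* some of the products. Given $W\ge1$, its *layered weights* are $W^j$ for a considered product in layer $j$, and $1/W$ for every product that it does not consider.

**Lemma 2.3** (Layered Weights). *Suppose that the considered products within each layer have a common revenue. Let $x$ be the revenue of a considered product of $S$ with the largest layer number, or $x=0$ if $S$ has no considered product. Then $|f(S,\boldsymbol v)-x|\le w_1(n+1)/W$.*

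*Proof.* If $S$ has no considered product, the purchase probability is at most $n/W$. Otherwise, let $j$ be the largest layer in question. The considered products of $S$ in that layer have total weight at least $W^j$. All other options, including no purchase, have total weight at most $(n+1)W^{j-1}$. □

We now prove the three parts of Theorem 1.1.

*Proof.* **Part (a).** Put $x_g=1/b(g/G)$ and $z^\dagger=\max_gz_gb(h_g)$. Then $z_g\le z^\dagger x_g$, so Lemma 2.1 gives $q^*\le C_Gz^\dagger\le C_G\,q(R^\dagger)$.

For tightness, take $\delta>0$ smaller than every difference $x_{g-1}-x_g$. Layer $g$ contains a product $g$ with revenue $x_g$ and, if $g\ge2$, a product $g'$ with revenue $x_g+\delta$. Class $g$ has layered weights and considers product $g$ and all products $j'$ with $j>g$. Let $W\to\infty$.

The percentile of $\{1,\dots,G\}$ tends to $C_G$. The revenue order is $1,2',2,3',3,\dots$. If a revenue-ordered assortment ends in layer $k$, then in the limit it earns at most $x_k+\delta$ from classes $1,\dots,k$ and nothing from the others. Its limiting percentile is at most $(x_k+\delta)b(k/G)\le1+\delta$. Letting $\delta\to0$ proves the claim.

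**Part (b).** By (1), $\ln x_g=\lambda G/g+c+o(1)$ for $g\le4$. Fix $s\ne0$, and put $y=\exp(5\lambda G/18+s)$ and $X=\sum_{g\le3}x_g\Theta^g$. Since $5/18<1/3$, Lemma 2.2 applies for large $G$ with $h=3/G$ and $K=G$. It gives
$$-\ln\mathbb P(X\le y)=\frac\alpha G\Big(\frac{11}6\lambda G-\frac56\lambda G-3s+o(1)\Big)=\ln\frac1p-\frac{3\alpha}G\,(s+o(1)).$$
For large $G$, the probability is below $p$ if $s<0$ and above $p$ if $s>0$. Hence, $Q_p[X]=(1+o(1))e^{5\lambda G/18}$. The remaining classes contribute between $0$ and $x_4$, which is negligible because $1/4<5/18$.

**Part (c).** We reduce from maximum independent set. Take a graph whose numbers of vertices and edges add up to $r$. We may assume that $r$ is large. Fix an integer $d\ge5/\epsilon$, and put $G=r^d$ and $M=2^{G/r^3}$. There is a product $0$ with revenue $M$, and a product with revenue $1$ for each vertex. The classes are as follows, where all unlisted weights are zero for now.

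- The class of edge $\{i,j\}$ has weight $1$ on each of $i$ and $j$.
- The class of vertex $i$ has weight $1$ on product $0$ and weight $M$ on product $i$.
- The other $G-r$ classes have no positive weights.

For any $S$, the revenue from each class is within a factor of two of a *rounded revenue* in $\{0,1,M\}$. For an edge class, the rounded revenue is $1$ if $S$ contains an endpoint and $0$ otherwise. For the class of vertex $i$, it is $1$ if $i\in S$, it is $M$ if $i\notin S$ and $0\in S$, and it is $0$ otherwise.

Suppose that $\ell$ classes have positive rounded revenue and that $k$ of them have rounded revenue $M$. If $\ell=0$, then $q(S)=0$. Otherwise, let $X$ be the $\boldsymbol\Theta$-weighted sum of the rounded revenues. Since $\boldsymbol\Theta$ is exchangeable, Lemma 2.2 with $h=\ell/G$ and $K=2$ gives, uniformly for $0<y\le1/2$,
$$-\ln\mathbb P(X\le y)=\frac{\alpha\ell}G\Big(\frac k\ell\ln M-\ln y+O(1)\Big).$$
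Because $\ln M=o(G/r)$ and $\ell\le r$, this probability crosses $p$ at a point below $1/2$. Therefore,
$$\ln q(S)=\frac k\ell\ln M-\frac{\lambda G}\ell+O(1).$$

Put $\hat q(S)=e^{\lambda G/r}q(S)$. If $1\le\ell<r$, then $\ln\hat q(S)\le\ln M-\lambda G/r^2+O(1)<0$. If $\ell=r$, then $\hat q(S)$ is within a constant factor of $2^{kG/r^4}$. In this case $S$ covers every edge, so the $k$ vertices with rounded revenue $M$ are independent.

Let $k^*\ge1$ be the independence number. Offering product $0$ and the complement of a maximum independent set gives $\ell=r$ and $k=k^*$. Thus,
$$\max_S\hat q(S)=\Omega\big(2^{k^*G/r^4}\big),\qquad \hat q(S)=O\big(2^{(k^*-1)G/r^4}\big)\ \text{ whenever }(\ell,k)\ne(r,k^*).\tag{2}$$

Now replace each zero weight by $2^{-G}$. Every class revenue, and hence every $q(S)$, changes by at most $nM2^{-G}\le e^{-\lambda G/r}$. So $\hat q(S)$ changes by at most one, and (2) remains valid. The instance has size polynomial in $r$. Since $G^{1-\epsilon}\le G/r^5$, an assortment that achieves the factor $\exp(G^{1-\epsilon})$ must have $(\ell,k)=(r,k^*)$. It therefore identifies a maximum independent set. □

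## 3. Proof of Theorem 1.2

The example in Theorem 1.1(a) is easy to solve, since one can delete the products $j'$. To obtain an exact hardness result, we hide which products play that role. The first lemma does so within one layer, and its proof is in the appendix. We say that two sets *meet* if they intersect.

**Lemma 3.1** (Hidden Sets). *Fix rationals $\beta,\eta\in(0,1)$. Given a finite set $P$ and explicitly listed distributions of random sets $T,H\subseteq P$, with $T$ always nonempty, it is NP-hard to distinguish between the following cases.*

*(Yes) Some $A\subseteq P$ meets $T$ with probability one and meets $H$ with probability at most $\eta$.*

*(No) Every $A\subseteq P$ that meets $T$ with probability at least $\beta$ meets $H$ with probability at least $\beta/16$.*

The second lemma stacks copies of this construction. Fix rationals $x_1\ge\dots\ge x_L>0$ and $\delta\in(0,1)$. The *mass* of a set of classes is the sum of their values $\bar\theta^g$. Suppose that the classes are divided into groups $1,\dots,L$, each of mass $1/L$. We call an assortment *flat* if there is a $k\in\{1,\dots,L\}$ such that, outside a set of classes of mass at most $\delta$, it earns

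- at most $x_k+\delta$ from each class in groups $1,\dots,k$, and
- at most $\delta$ from each class in the other groups.

Flatness can be checked in polynomial time.

**Lemma 3.2** (Flat Assortments). *There is a family of instances in which every class of group $k$ has optimal revenue within $\delta$ of $x_k$, and for which it is NP-hard to distinguish between the following cases.*

*(Yes) Outside a set of classes of mass at most $\delta$, a single assortment earns at least $x_k-\delta$ from each class of group $k$, for all $k$.*

*(No) Every assortment is flat.*

*Proof.* Choose an integer $N$ with $(1-\delta/32)^N\le\delta$, and apply Lemma 3.1 with $\beta=\delta/2$ and $\eta=\delta/(LN^L)$. For $j=1,\dots,L$, layer $j$ is a copy of $P$ whose products have revenue $x_j$.

A random class of group $k$ considers one draw of $T$ in layer $k$. In each layer $j>k$, it considers the union of $N^{L-k}$ draws of $H$. All draws are independent. We create one class for each outcome, with mass equal to the probability of that outcome divided by $L$. The number of draws is constant, so there are polynomially many classes.

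Use layered weights with $W=\lceil x_1(n+1)/\delta\rceil$, so that the error in Lemma 2.3 is at most $\delta$. A class of group $k$ never generates more than $x_k+\delta$, and it generates at least $x_k-\delta$ when offered its draw of $T$.

**Case 1.** Suppose that we have a Yes instance of Lemma 3.1, and offer the copy of $A$ in every layer. The draw of $T$ is always met. By the union bound, some draw of $H$ is met with probability at most $LN^L\eta=\delta$. Lemma 2.3 gives the claim.

**Case 2.** Suppose that we have a No instance, and fix $S$. Let $t_j$ and $u_j$ be the probabilities that the part of $S$ in layer $j$ meets $T$ and $H$, respectively. Call a group *served* if its random class considers a product of $S$ with probability at least $\delta$. If no group is served, then $S$ is flat with $k=1$.

Otherwise, let $k$ be the largest served group. In each later group, all but a fraction $\delta$ of the mass generates at most $\delta$. Every class of group $k$ generates at most $x_k+\delta$. It remains to treat the earlier groups.

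Since group $k$ is served, at least one of the following holds:
$$t_k\ge\frac\delta2,\qquad\qquad\prod_{j>k}(1-u_j)^{N^{L-k}}\le1-\frac\delta2.$$
The first alternative implies $u_k\ge\delta/32$. Under either alternative, therefore,
$$\prod_{j\ge k}(1-u_j)^{N^{L-k}}\le1-\frac\delta{32}.$$
A class of an earlier group makes at least $N\cdot N^{L-k}$ draws of $H$ in every layer $j\ge k$. The probability that all these draws miss $S$ is at most $(1-\delta/32)^N\le\delta$. If one of them meets $S$, then the class generates at most $x_k+\delta$. Hence, $S$ is flat. □

With these lemmas in hand, we prove Theorem 1.2.

*Proof.* Write $C=C(\alpha,p,\kappa)$ and $z^\dagger=\max_gz_gb(h_g)$. We have $z^\dagger\ge z_G\ge z_1/\kappa$ and $z_g\le z^\dagger/b(h_g)$. Since $b$ is increasing, $z_g\le z^\dagger\zeta(u)$ for all $u\in(h_{g-1},h_g]$. Thus, $\sum_gz_g\Theta^g\le z^\dagger Y$, and Lemma 2.1 gives
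$$q^*\le Cz^\dagger\le C\,q(R^\dagger).$$
By the discussion after (1), every larger constant factor is achievable in polynomial time.

Now suppose that a polynomial-time algorithm achieves a factor $C'<C$. Choose $\tau>0$ with $C-2\tau>C'(1+2\tau)$. Since $\zeta$ is continuous and nonincreasing, there are an integer $L$ and rationals $\kappa>x_1\ge\dots\ge x_L>1$ such that
$$|x_k-\zeta(u)|\le\tau\qquad\text{for all }u\in[(k-1)/L,\,k/L].$$
Apply Lemma 3.2. For small $\delta$, all optimal class revenues lie in $[1,\kappa]$, so the spread is at most $\kappa$. Represent $\boldsymbol\Theta$ by increments of $D$, with group $k$ occupying the interval $((k-1)/L,k/L]$.

By Markov's inequality, a set of classes of mass at most $\delta$ has realized proportion above $\sqrt\delta$ with probability at most $\sqrt\delta$. In a Yes instance, it follows that
$$q^*\ge Q_{p-\sqrt\delta}[Y]-\tau-\delta-\kappa\sqrt\delta.$$
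In either kind of instance, every flat assortment satisfies
$$q(S)\le\max_k\,x_k\,Q_{p+\sqrt\delta}[D(k/L)]+\delta+\kappa\sqrt\delta.$$

As $\delta\to0$, the first bound tends to $C-\tau$, because quantile functions are left-continuous. The quantile function of each $D(k/L)$ is continuous, so the second bound tends to $\max_kx_kb(k/L)\le1+\tau$. Fix $\delta$ so small that the first bound is at least $C-2\tau$ and the second is at most $1+2\tau$.

In a Yes instance, the algorithm returns an assortment with $q(S)\ge(C-2\tau)/C'>1+2\tau$, which cannot be flat. In a No instance, its output must be flat. Checking the output distinguishes the two cases, so P $=$ NP. □

## 4. Proof of Theorem 1.3

*Proof.* **Part (a).** Let $m=\ln\kappa-c$ and $r=\ln m$. Fix $s\ne0$, and put
$$t=\frac me+s,\qquad y=e^t,\qquad h^-=\frac\lambda{t+r},\qquad h^+=\frac\lambda{t-r}.$$
By (1), $\ln\zeta(u)-c=\min\{m,\lambda/u\}+O(u)$ for $u\le h^+$. In particular, $\zeta(h^-)$ is of order $my$ and $\zeta(h^+)$ is of order $y/m$. Define
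$$Y^-=\int_0^{h^-}\zeta\,dD,\qquad Y^+=\int_0^{h^+}\zeta(\min\{u,h^-\})\,dD(u).$$
Since $\zeta$ is nonincreasing, $Y^-\le Y\le Y^++\zeta(h^+)$.

Lemma 2.2 applies to both $Y^-$ and $Y^+$ with $K$ of order $m$, so its error term is $O(m^{-2})$. For $Y^-$, the integral in that lemma equals, up to $O(m^{-2})$,
$$\int_0^{h^-}\Big(\min\Big\{m,\frac\lambda u\Big\}-t\Big)du=\lambda\Big(\ln\frac m{t+r}+\frac r{t+r}\Big)=\lambda\ln\frac mt+O\Big(\frac{r^2}{m^2}\Big).$$
For $Y^+$, we add an interval of length $O(r/m^2)$ on which the integrand is $O(r)$. Both variables therefore satisfy
$$-\ln\mathbb P(Y^\pm\le y)=\ln\frac1p\cdot\ln\frac mt+O\Big(\frac{r^2}{m^2}\Big)=\ln\frac1p\cdot\Big(1-\frac{es}m\Big)+o\Big(\frac1m\Big).$$
For large $m$, we obtain $Q_p[Y]\ge y$ if $s<0$, and $Q_p[Y]\le y+\zeta(h^+)=(1+o(1))y$ if $s>0$. As $s$ is arbitrary, $\ln Q_p[Y]=m/e+o(1)$.

**Part (b).** Let $y^*=(1+\sqrt{4\kappa-3})/2$, the root in $(1,\kappa)$ of $(y-1)^2=\kappa-y$. Fix $y'\in(1,\kappa)$, and choose $h$, depending on $\alpha$, so that $b(h)=1/y'$. Write
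$$Y=D(h)\,Y_1+(1-D(h))\,Y_2,$$
where $Y_1$ and $Y_2$ are the $D$-weighted averages of $\zeta$ over $[0,h]$ and $(h,1]$. Then $Y_1\in[y',\kappa]$ and $Y_2\in[1,y']$. A gamma process has independent increments, and its normalized path on an interval is independent of its total increment there. Hence, $D(h)$, $Y_1$ and $Y_2$ are independent. The means of $Y_1$ and $Y_2$ are the ordinary averages of $\zeta$ over the two intervals.

As $\alpha\to0$, the variable $D(u)$ converges in law to a Bernoulli variable with mean $u$. So $b(u)\to0$ for $u<1-p$ and $b(u)\to1$ for $u>1-p$. It follows that $h\to1-p$, $\mathbb EY_1\to\kappa$ and $\mathbb EY_2\to1$. Given their ranges, $Y_1\to\kappa$ and $Y_2\to1$ in probability.

The variable $\Lambda=\ln[D(h)/(1-D(h))]$ has density $e^{\alpha ht}(1+e^t)^{-\alpha}/B_\alpha$, where $B_\alpha$ is a normalizing constant. The numerator tends to one uniformly on bounded sets. By the choice of $h$, we have $\mathbb P(\Lambda\le-\ln(y'-1))=p$.

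Fix $y\in(1,\kappa)$. Suppose that a variable $V$ is independent of $\Lambda$, is bounded uniformly in $\alpha$, and converges in probability to $\ln[(y-1)/(\kappa-y)]$. Integrating the density between $-\ln(y'-1)$ and $V$ gives
$$B_\alpha\big(\mathbb P(\Lambda\le V)-p\big)\longrightarrow\ln\frac{(y-1)(y'-1)}{\kappa-y}.\tag{3}$$

If $y^*<y'<y<\kappa$, take $V=\ln[(y-Y_2)/(\kappa-y)]$. Then $\Lambda\le V$ implies $Y\le y$, and the limit in (3) is positive. Hence, $Q_p[Y]\le y$ for small $\alpha$.

If $1<y<y'<y^*$, take $V=\ln[(y-1)/(Y_1-y)]$. Then $Y\le y$ implies $\Lambda\le V$, and the limit in (3) is negative. Hence, $Q_p[Y]\ge y$ for small $\alpha$. Together, these bounds show that $Q_p[Y]\to y^*$.

**Part (c).** As $\alpha\to\infty$, we have $D(u)\to u$ in probability, so $b(u)\to u$. Thus,
$$\mathbb EY\to\int_0^1\min\{\kappa,1/u\}\,du=1+\ln\kappa.$$
The claim follows because $\operatorname{Var}Y\le\kappa^2/(\alpha+1)\to0$.

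**Part (d).** Choose $h$ with $b(h)=1/\sqrt\kappa$. Then $Y\le\kappa D(h)+\sqrt\kappa\,(1-D(h))$. The $p$-quantile of the right side is $2\sqrt\kappa-1$. □

## 5. Numerical Examples

The two examples below can be checked by hand. Both use the products and layered weights from the proof of Theorem 1.1(a), in the limit $W\to\infty$ and then $\delta\to0$.

### 5.1 Three Equally Likely Classes

Take $G=3$, $\alpha=3$ and $p=0.01$, so that $\boldsymbol\Theta$ is uniform on the simplex. The coefficient of variation is about $0.71$, between the two values in Figure 1 of Rusmevichientong and Topaloglu (2009). We have $x_1=1/(1-\sqrt{0.99})\approx199.5$, $x_2=10$ and $x_3=1$.

| Assortment | Class 1 | Class 2 | Class 3 | First percentile |
|---|---|---|---|---|
| $\{1\}$ | 199.5 | 0 | 0 | 1.00 |
| $\{1,2'\}$ | 10 | 0 | 0 | 0.05 |
| $\{1,2',2\}$ | 10 | 10 | 0 | 1.00 |
| $\{1,2',2,3'\}$ | 1 | 1 | 0 | 0.10 |
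| $\{1,2',2,3',3\}$ | 1 | 1 | 1 | 1.00 |
| $\{1,2,3\}$ | 199.5 | 10 | 1 | 5.23 |

Table 1: Limiting revenues for the five revenue-ordered assortments and for the optimal assortment.

The last percentile follows from
$$\mathbb P\Big(\sum_gx_g\Theta^g\le y\Big)=\frac{(y-1)^2}{(x_1-1)(x_2-1)},\qquad 1\le y\le x_2.$$
Every revenue-ordered assortment loses a factor of more than five at the first percentile. For the mean, the best one never loses more than $11/6$ on any instance with three equally likely classes. The assortment $\{1,2,3\}$ also maximizes the mean here, so the advantage of the robust assortment on random test problems can be reversed on individual instances.

### 5.2 The Untrimmed Robust Assortment

If the spread is at most $\kappa$, then $q(R_G)\ge z_G\ge q^*/\kappa$. To see that this is tight for every $\alpha$ and $p$, take two classes with $1=x_2<x_1<\kappa$ and $\bar\theta^1=h$. The robust assortment must serve class 2, so it contains product $2$. Being revenue-ordered, it also contains $2'$, and its limiting percentile is one. The assortment $\{1\}$ has limiting percentile $x_1b(h)$, which approaches $\kappa$ as $x_1\to\kappa$ and $h\to1$.

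## 6. Conclusions

Under Dirichlet proportions and a fixed bound $\kappa$ on the spread, trimming the uncertainty set gives the best percentile guarantee available in polynomial time, unless P $=$ NP. For fixed concentration, that guarantee is of order $\kappa^{1/e}$, whereas the worst case can be optimized exactly and the mean within $1+\ln\kappa$. For equally likely classes with unrestricted spread, we have shown that the exponent $5/18$ is optimal only among revenue-ordered assortments. Whether another efficient method achieves the factor $\exp(o(G))$ remains open.

## A. Appendix: Proof of Lemma 3.1

We use the hardness of label cover, which follows from Arora et al. (1998) and Raz (1998); see Feige (1998) for the regular version. An instance is a bipartite graph $(U,U',E)$, regular on each side, with a map $\pi_e:\Sigma\to\Sigma'$ for each edge. A labeling $\ell$ assigns elements of $\Sigma$ to $U$ and elements of $\Sigma'$ to $U'$. It satisfies the edge $e=(u,u')$ if $\pi_e(\ell(u))=\ell(u')$. For every $\sigma>0$, there are fixed finite alphabets $\Sigma$ and $\Sigma'$ for which it is NP-hard to distinguish between the following cases: some labeling satisfies all edges, or every labeling satisfies at most a fraction $\sigma$ of the edges.

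Our use of a random set of labels is in the spirit of the partition systems of Feige (1998). Take $\sigma=\eta\beta^2/64$, $d=\lceil4/(\eta\beta)\rceil$ and $P=U\times\Sigma$. Let $T=\{u\}\times\Sigma$ for a uniform $u\in U$.

To draw $H$, choose a uniform $u'\in U'$ and then $d$ independent uniform edges $e_i=(u_i,u')$ incident to it. Independently, form $B\subseteq\Sigma'$ by including each label independently with probability $\eta$. Set
$$H=\{(u_i,a):1\le i\le d,\ \pi_{e_i}(a)\in B\}.$$
Since $d$ and the alphabets are fixed, both distributions can be listed in polynomial time.

**Case 1.** Suppose that $\ell$ satisfies all edges, and let $A=\{(u,\ell(u)):u\in U\}$. This set always meets $T$. It meets $H$ exactly when $\ell(u')\in B$, which has probability $\eta$.

**Case 2.** Suppose that no labeling satisfies more than a fraction $\sigma$ of the edges, and that $A$ meets $T$ with probability at least $\beta$. Call $u$ *active* if $A$ meets $\{u\}\times\Sigma$. For each active $u$, choose a label $\ell(u)$ with $(u,\ell(u))\in A$.

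For $u'\in U'$ and $a'\in\Sigma'$, let $\mu_{u'}(a')$ be the fraction of the edges $e=(u,u')$ at $u'$ for which $u$ is active and $\pi_e(\ell(u))=a'$. Extend $\mu_{u'}$ additively to sets of labels. By regularity, $\mathbb E\,\mu_{u'}(\Sigma')\ge\beta$. Giving each $u'$ a label that maximizes $\mu_{u'}$ shows that $\mathbb E\max_{a'}\mu_{u'}(a')\le\sigma$.

The first bound implies that $\mu_{u'}(\Sigma')\ge\beta/2$ with probability at least $\beta/2$. The second implies that $\max_{a'}\mu_{u'}(a')>4\sigma/\beta$ with probability at most $\beta/4$. So, with probability at least $\beta/4$, the vertex $u'$ satisfies both
$$\mu_{u'}(\Sigma')\ge\frac\beta2\qquad\text{and}\qquad\max_{a'}\mu_{u'}(a')\le\frac{4\sigma}\beta.$$

Fix such a vertex. The variable $\mu_{u'}(B)$ has mean $\eta\mu_{u'}(\Sigma')$ and variance at most $4\sigma\eta\mu_{u'}(\Sigma')/\beta$. By Chebyshev's inequality, it falls below half of its mean with probability at most $32\sigma/(\eta\beta^2)=1/2$. Thus, $\mu_{u'}(B)\ge\eta\beta/4$ with probability at least $1/2$.

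Given this event, the probability that some sampled edge $e_i$ has $u_i$ active and $\pi_{e_i}(\ell(u_i))\in B$ is at least $1-(1-\eta\beta/4)^d\ge1/2$. For such an edge, $(u_i,\ell(u_i))\in A\cap H$. Therefore, $A$ meets $H$ with probability at least $(\beta/4)\cdot(1/2)\cdot(1/2)=\beta/16$. □
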